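# EXACT ASYMPTOTICS OF SPARSE AND LOW-RANK QUADRATIC QUANTILE REGRESSION WITH GAUSSIAN COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study quadratic quantile regression, penalized by the nuclear norm together with an entry-wise or hierarchical sparsity penalty, when the sample size $n$ is proportional to the number of covariates $p$. The covariates are independent standard normal, and the response depends on a fixed number of linear indices with i.i.d., possibly sparse, loadings. We show that the minimum of the objective function converges to the value of an explicit variational problem. When an arbitrarily small ridge term is added, this problem also gives the exact limits of the estimation error and of the joint law of a new response and its predicted quantile. The limiting minimum can differ from that for Gaussian matrix covariates with the same first two moments. We then solve the problem to leading order as $n/p\to\infty$, for a rank-one model with independent errors and nonzero loadings of equal magnitude. In that model, with the nuclear-norm penalty above the noise level, adding the lasso penalty lowers the best squared error if and only if the fraction of active covariates is below about $0.306$, and the reduction is always less than one third.

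*Key words and phrases:* Gaussian comparison, interaction effects, nuclear norm, proportional asymptotics, rank-one design.

## 1. Introduction

Quantile regression (Koenker and Bassett (1978)) describes how covariates act on different parts of the distribution of a response. When pairwise interactions are included, $p$ covariates produce about $p^2/2$ coefficients. Lu, Zhu and Lian (2023) arranged these in a symmetric matrix and penalized both its nuclear norm and its entry-wise $\ell_1$ norm. Their simulations use sample sizes comparable to $p$ times the rank, and the two penalties together perform better than either alone.

Existing theory does not determine the error of this estimator. The bound of Lu, Zhu and Lian (2023) tracks the better of the two single-penalty rates. It also requires a sub-Gaussian matrix covariate with a bounded second-moment matrix, and the rank-one covariate of quadratic regression has neither property. Bounds for rank-one designs (Cai and Zhang (2015); Chen, Chi and Goldsmith (2015)) hold up to unspecified constants. For noiseless recovery, combining the two norms cannot improve the order of the sample size, apart from logarithms (Oymak et al. (2015); Kliesch, Szarek and Jung (2019)). To see what the second penalty contributes, one therefore needs exact constants.

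Exact limits are known for convex estimators with Gaussian vector covariates (Donoho and Montanari (2016); Thrampoulidis, Abbasi and Hassibi (2018)). They extend to objectives that are convex in a parameter with a fixed number of columns (Loureiro et al. (2021); Asgari, Montanari and Saeed (2025); see also arXiv:2612.44434). Our objective is convex in the coefficient matrix but not in its factors, and the rank of the minimizer need not stay bounded. Another route replaces the rank-one covariate by a Gaussian matrix with the same first two moments. Erba et al. (2025) do this when $n$ is of order $p^2$ and the rank is of order $p$, and Nguyen, Lu and Sen (2026) justify such a replacement for message passing algorithms. Abbasi, Salehi and Hassibi (2019) proposed it for noiseless recovery with $n$ of order $p$. For the noisy problem with $n$ of order $p$, we show that it can give the wrong limit.

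We derive the exact limit directly, for independent standard normal covariates, a fixed number of indices with i.i.d. loadings, and $n/p\to\alpha\in(0,\infty)$. The result holds for every quantile level and every positive nuclear-norm penalty, and it allows heteroscedasticity and misspecification through the indices. It covers the lasso and a rescaled form of the hierarchical penalty whose analysis Lu, Zhu and Lian (2023) left open. The statements on estimation and prediction need a ridge term, which may be arbitrarily small. To our knowledge, this is the first exact error formula for noisy nuclear-norm quadratic regression at fixed rank and linear sample size, even without a sparsity penalty. We then use the formula to quantify the gain from the lasso penalty in a rank-one model with large $\alpha$.

The proof replaces the design matrix by a single operator between Hilbert spaces. It solves the dual problem for that operator and shows that the solution, evaluated on the sample, remains nearly dual feasible. We use the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011), and related operator descriptions of iterative algorithms appear in Yang (2020). The constraint in our formula is akin to those of Montanari and Zhou (2022) and Asgari, Montanari and Saeed (2025).

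Section 2 defines the estimator and the limiting problem. Section 3 states the results, Section 4 evaluates the gain numerically, and Section 5 concludes. The proofs are in the Supplementary Material that follows.

## 2. Quadratic Quantile Regression

### 2.1. General model setup

We observe $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, for $i=1,\dots,n$, and put $z_i=(1,x_i^\top)^\top$. Matrices are symmetric, with rows and columns indexed from zero. Thus $B_{00}$ is the intercept, the $B_{0j}$ carry the main effects, and the $B_{jk}$ are the interactions. With $\rho_\tau(t)=t\{\tau-I(t<0)\}$, let $\widehat B$ minimize

$$
F_n(B)=\frac1n\sum_{i=1}^n\rho_\tau(y_i-z_i^\top Bz_i)+\lambda_1\|B\|_*+\mathcal P_n(B)+\frac\mu2\{\|B\|_F^2+(\operatorname{tr}B)^2\}, \tag{2.1}
$$

where $\lambda_1>0$, $\mu\ge0$, and, for a seminorm $\phi$ on $\mathbb R^3$,

$$
\mathcal P_n(B)=\frac1{p^2}\sum_{j,k=1}^p\phi\big(pB_{jk},\sqrt pB_{j0},\sqrt pB_{0k}\big).
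$$

The choice $\phi(t)=\lambda_2|t_1|$ gives the lasso penalty $\lambda_2p^{-1}\sum_{j,k\ge1}|B_{jk}|$. The factor $1/p$ makes it comparable to the nuclear norm when a positive fraction of the covariates is active. With $\mu=0$, this is the estimator of Lu, Zhu and Lian (2023), except that they also include row and column zero in the $\ell_1$ norm. That adds a nonnegative term of order $p^{-1/2}\|B\|_F$ and changes none of our results.

The choice $\phi(t)=\lambda_2(|t_1|+\|t\|_2)$ gives the composite absolute penalty of Zhao, Rocha and Yu (2009), with the main effects weighted by $p^{-1/2}$.

### 2.2. The limiting problem

The limit depends on the law of a loading vector $\vartheta\in\mathbb R^r$ and the law of an index–response pair $(g,Y)\in\mathbb R^r\times\mathbb R$, both specified in Section 3. A *configuration* of order $m\ge r$ has three parts.

1. A symmetric matrix $A$ indexed by $0,\dots,m$.
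2. Random vectors $u\in\mathbb R^m$ and $H\in\mathbb R^k$, for some $k$. Here $(u_1,\dots,u_r)=\vartheta$, $E(uu^\top)=I_m$, and $H\sim N(0,I_k)$ is independent of $\vartheta$.
3. Random elements $Y\in\mathbb R$ and $G,\Xi\in\mathbb R^m$. Here $G\sim N(0,I_m)$, the pair $((G_1,\dots,G_r),Y)$ is $(g,Y)$, and $(G_{r+1},\dots,G_m)$ is independent of this pair.

The second and third parts are linked only by the constraint

$$
E(\Xi\Xi^\top)\preceq\Lambda\Lambda^\top,\qquad \Lambda=E(uH^\top). \tag{2.2}
$$

Write $A[w]=(1,w^\top)A(1,w^\top)^\top$. Let $A_{xx}$ be the block of $A$ indexed by $1,\dots,m$, let $A_{0x}=(A_{01},\dots,A_{0m})$, and let $u'$ be an independent copy of $u$. The value of the configuration is

$$
\begin{aligned}
\Phi={}&E\rho_\tau\big(Y-A[G+\Xi/\sqrt\alpha]\big)+\lambda_1\|A\|_*\\
&+E\phi\big(u^\top A_{xx}u',A_{0x}u,A_{0x}u'\big)+\frac\mu2\{\|A\|_F^2+(\operatorname{tr}A)^2\}.
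\end{aligned}\tag{2.3}
$$

Let $V$ be the infimum of $\Phi$ over configurations of all orders.

The vector $u$ describes the loadings of one covariate on $m$ fitted directions. A new observation has projections $G$ on these directions, whereas a training observation has projections $G+\Xi/\sqrt\alpha$. The shift $\Xi$ represents overfitting. By (2.2), it is available only to the extent that the loadings are correlated with the noise $H$. A sparsity penalty acts by reducing this correlation.

## 3. Theoretical Properties

We assume the following conditions.

C1. $n/p\to\alpha\in(0,\infty)$, while $r\ge1$, $\tau\in(0,1)$, $\lambda_1>0$, $\phi$, and $\mu\ge0$ are fixed.

C2. The rows of $\Theta\in\mathbb R^{p\times r}$ are i.i.d. copies of $\vartheta$, where $E(\vartheta\vartheta^\top)=I_r$, and $U=\Theta(\Theta^\top\Theta)^{-1/2}$.

C3. Given $\Theta$, the observations are i.i.d. with $x_i\sim N(0,I_p)$. The conditional law of $y_i$ given $x_i$ depends only on $U^\top x_i$. The pair $(U^\top x_i,y_i)$ has the fixed law of $(g,Y)$, and $E|Y|<\infty$.

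If $\Theta^\top\Theta$ is singular, an event of vanishing probability, let $U$ be any matrix with orthonormal columns. Condition C2 allows $\vartheta$ to have an atom at zero, which makes the model sparse. Condition C3 requires no density and allows the spread of the response to depend on the indices.

For a fixed symmetric $A_0$ indexed by $0,\dots,r$, put $B_0=\operatorname{diag}(1,U)A_0\operatorname{diag}(1,U)^\top$. If $Q_\tau(Y|g)=A_0[g]$, then $B_0$ is the true coefficient matrix, but Theorem 1 does not need this. We pad $A_0$ with zeros when comparing it with $A$.

**Theorem 1.** *Suppose that* C1–C3 *hold.*

(a) $\min_BF_n(B)\to V$ *in probability.*

(b) *If $\mu>0$, then $\|A-A_0\|_F^2$ has the same limit $e$ along every sequence of configurations with $\Phi\to V$, and $\|\widehat B-B_0\|_F^2\to e$ in probability.*

(c) *If $\mu>0$, then the law of $(Y,A[G])$ has the same weak limit $\nu$ along every such sequence. For a new observation $(z,y)$, the conditional law of $(y,z^\top\widehat Bz)$ given $\Theta$ and the sample converges weakly to $\nu$, in probability.*

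The order $m$ cannot simply be set equal to $r$. For example, append $k$ coordinates with $u_j=H_j$, $A_{jj}=T/k$, and $\Xi_j=cG_j$, where $c$ is a function of the earlier variables and $Ec^2\le1$. As $k\to\infty$, these coordinates add $T(1+c/\sqrt\alpha)^2$ to the training fit and $T$ to the predictions. They cost $\lambda_1|T|$ in nuclear norm, but nothing in Frobenius norm or in the sparsity penalty. The estimator can thus absorb part of each residual through many small eigenvalues.

**Remark 1.** The limit is not determined by the first two moments of $z_iz_i^\top$. Let $\tau=1/2$, $\phi=0$, and $\mu=0$, and let $Y$ be symmetric, continuous, and independent of $g$. Suppose that

$$
\alpha^{-1/2}<\lambda_1<\min_{\Gamma>1/2}\Big(\frac\Gamma\alpha+\frac{\Gamma}{4\Gamma^2-1}\Big).
$$

This interval is nonempty. Then $V<E|Y|/2$. If each $z_iz_i^\top$ is replaced by a Gaussian matrix with the same mean and covariance, the minimum converges to $E|Y|/2$ instead. Both claims are proved in Section S3.

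We next solve the limiting problem for large $\alpha$ in the following model.

C4. $r=1$, and $\vartheta$ equals $\pm q^{-1/2}$ with probability $q/2$ each and zero otherwise, where $0<q\le1$. The response is $Y=g^2+\varepsilon$, so that $A_0=\operatorname{diag}(0,1)$. The error $\varepsilon$ is integrable and independent of $g$, has $\tau$th quantile zero, and has a bounded density that is continuous at zero with value $f>0$.

Let $s=\sqrt{\tau(1-\tau)}$ and $\kappa(t)=q+(1-q)E(|H_0|-t)_+^2$, where $H_0\sim N(0,1)$. Write $e(\alpha)$ for the limiting squared error in Theorem 1. Write $c(\alpha)$ for the limiting probability that a new response falls below its predicted quantile.

**Theorem 2.** *Assume* C1–C4 *for each $\alpha$. Let $\lambda_1=\ell_1/\sqrt\alpha$, $\phi(t)=\ell_2|t_1|/\sqrt\alpha$, and $0<\mu=o(\alpha^{-1/2})$, where $\ell_1>2s$ and $\ell_2\ge0$ are fixed. Put*

$$
t=\frac{\ell_2\sqrt q}{s},\qquad b=\max\Big\{s+\frac{\ell_2q}2,\ \frac{\ell_1+\ell_2q}3\Big\}.
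$$

*Then, as $\alpha\to\infty$,*

$$
\alpha\,e(\alpha)\to\frac{b^2+s^2\kappa(t)/2}{f^2},\qquad \sqrt\alpha\,\{c(\alpha)-\tau\}\to-\min(b,\ell_1-2s).
$$

The condition $\ell_1>2s$ says that $\lambda_1$ exceeds the leading term of the operator norm of the score. Over this range of $\ell_1$, the smallest limit of $\alpha e(\alpha)$ is $(s/f)^2R_q(t)$, where

$$
R_q(t)=\big(1+t\sqrt q/2\big)^2+\kappa(t)/2. \tag{3.1}
$$

The first term comes from the shrinkage of the eigenvalue and the second from the error in the eigenvector. The lasso penalty can reduce only the second.

The function $R_q$ is convex, with $R_q(0)=3/2$ and $R_q'(0)=\sqrt q-(1-q)\sqrt{2/\pi}$. Hence, in the setting of Theorem 2, the lasso penalty improves on the nuclear norm alone if and only if

$$
q<\frac\pi8\big(\sqrt{1+8/\pi}-1\big)^2\approx0.306.
$$

Moreover, $\min_tR_q(t)>1$, and taking $t=q^{-1/4}$ shows that this minimum tends to one as $q\to0$. The reduction is therefore less than one third, and this bound is sharp.

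**Remark 2.** The leading estimation error is constant over $2s<\ell_1\le3s+\ell_2q/2$, but the leading coverage error tends to zero as $\ell_1\downarrow2s$. The small eigenvalues described above offset the downward bias caused by shrinkage.

## 4. Numerical Results

Table 1 evaluates (3.1). The gain from the lasso penalty is modest unless the model is very sparse.

Table 1. Optimal threshold and leading squared error, in units of $\tau(1-\tau)p/(f^2n)$.

| $q$ | $\ge0.31$ | 0.2 | 0.1 | 0.05 | 0.01 | 0.001 |
|---|---|---|---|---|---|---|
| Optimal $t$ | 0 | 0.2 | 0.5 | 0.8 | 1.2 | 1.7 |
| $\min_tR_q(t)$ | 1.50 | 1.48 | 1.40 | 1.32 | 1.18 | 1.07 |

Lu, Zhu and Lian (2023) report larger gains for rank three and $p\le70$. In those comparisons, the number of nonzero entries is comparable to $p$ times the rank, whereas here it is of order $p^2$.

## 5. Conclusion

We have found the exact limit of sparse and low-rank quadratic quantile regression when $n$ is proportional to $p$, for independent Gaussian covariates and a fixed number of indices. In a rank-one model with large $n/p$, the limit shows when the sparsity penalty helps, and by how much.

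Two questions remain open. First, without the ridge term, we identify the limit of the objective function but not that of the estimation error. Second, for general $\alpha$, the limiting problem is infinite-dimensional, and we have not reduced it to finitely many equations.

## Supplementary Material

Throughout, $a=\alpha^{-1/2}$.

### S1. An operator model for the design

Let the probability space $\Omega$ carry $(g,Y)$ and independent standard normal variables $\zeta_1,\zeta_2,\dots$. Let $\Omega'$ carry $\vartheta$ and independent standard normal variables $\eta_1,\eta_2,\dots$. Put $\mathcal R=L^2(\Omega)$, $\mathcal H=\mathbb R\oplus L^2(\Omega')$, and $e_0=(1,0)$.

Choose orthonormal bases $v_1,v_2,\dots$ of $\mathcal R$ and $e_0,\vartheta_1,\dots,\vartheta_r,e_1,e_2,\dots$ of $\mathcal H$ such that

$$
v_l\text{ depends only on }(g,Y,\zeta_1,\dots,\zeta_{2l-2}),\quad e_{2l-1}=\eta_l,\quad e_{2l}\text{ depends only on }(\vartheta,\eta_1,\dots,\eta_l). \tag{S.1}
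$$

To construct them, list countably many functions of finitely many coordinates, including a dense set for each initial segment of coordinates. At step $l$, apply the Gram–Schmidt procedure to the first function that (S.1) permits and that is not yet in the span. The variable $\eta_l$ is automatically orthogonal to the earlier basis elements.

Define $L,K:\mathcal H\to\mathcal R$ by

$$
Le_0=1,\qquad L\vartheta_k=g_k,\qquad Le_j=\zeta_j,\qquad Ke_{2l-1}=v_l,
$$

with $K=0$ on the other basis vectors. Then $L$ is an isometry and $KK^*=I$. Put

$$
W=L+aK,\qquad \mathcal H_N=\operatorname{span}(e_0,\vartheta_1,\dots,\vartheta_r,e_1,\dots,e_{2N}),\qquad \mathcal R_N=\operatorname{span}(v_1,\dots,v_N).
$$

We identify a bounded function on $\Omega$ with its multiplication operator. For every such function $\chi$,

$$
L^*\chi L-(E\chi)I\quad\text{is compact.} \tag{S.2}
$$

Indeed, if $\chi$ depends only on $(g,Y,\zeta_1,\dots,\zeta_{2N})$, this operator vanishes on $\mathcal H_N^\perp$. The general case follows by approximating $\chi$ in $L^2$, because $\|L\xi\|_4\le C\|\xi\|$.

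Take $n$ independent points of $\Omega$, $p$ independent points $\omega_j'$ of $\Omega'$, and an independent $n\times p$ standard Gaussian matrix $\tilde X$. We use the following conventions.

- A function on $\Omega$ is identified with its vector of $n$ values, and $\langle\cdot,\cdot\rangle_n$ is the averaged inner product.
- For $\xi=(\xi_0,u)\in\mathcal H$, put $\xi^{(n)}=(\xi_0,u(\omega_1')/\sqrt p,\dots,u(\omega_p')/\sqrt p)^\top$.
- For $B=\sum\beta_k\xi_k\otimes\xi_k$ supported on some $\mathcal H_N$, put $B^{(n)}=\sum\beta_k\xi_k^{(n)}\xi_k^{(n)\top}$.
- $W_n$ is the matrix with rows $z_i^\top$.

By the law of large numbers, inner products of sampled functions converge to their population values.

**Lemma 1.** *Fix $N$. The data can be constructed so that $\Theta$, $U^\top x_i$, and $y_i$ are the sampled values of $\vartheta$, $g$, and $Y$, and the following hold.*

(i) *For each $\xi\in\mathcal H_N$, $\|W_n\xi^{(n)}-W\xi\|_n\to0$ in probability.*

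(ii) *With probability tending to one, $W_n(0,w)=\Pi\tilde Xw$ for every $(0,w)$ orthogonal to the sampled $\mathcal H_N$. Here $\Pi$ projects onto the orthogonal complement of the sampled $\mathcal R_N$.*

*Proof.* Orthonormalize the sampled $v_l$ in Euclidean norm to obtain $\hat v_l$. Orthonormalize the sampled $e_j$ after the columns of $U$ to obtain $\hat e_j$. If a step degenerates, an event of vanishing probability, choose an admissible unit vector that depends on the same variables.

Let $\Pi_l$ project onto the complement of $\hat v_1,\dots,\hat v_l$, and let $\Pi_j'$ project onto the complement of $U,\hat e_1,\dots,\hat e_j$. Define the matrix with rows $x_i^\top$ by

$$
X=gU^\top+\sum_{l=1}^N\Big\{\hat v_l(\Pi'_{2l-2}\eta_l)^\top+\Pi_l\big(\zeta_{2l-1}\hat e_{2l-1}^\top+\zeta_{2l}\hat e_{2l}^\top\big)\Big\}+\Pi_N\tilde X\Pi'_{2N}.
$$

For $N=0$, this has the required joint law with $\Theta$ and $y$. We proceed by induction.

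By (S.1), $\hat v_l$ is determined by the variables used before step $l$. Given those variables, $\Pi_{l-1}\tilde X\Pi'_{2l-2}$ has the same law as $\hat v_l(\Pi'_{2l-2}\eta_l)^\top+\Pi_l\tilde X\Pi'_{2l-2}$. Once $\eta_l$ is known, so are $\hat e_{2l-1}$ and $\hat e_{2l}$. The products of $\tilde X$ with these two vectors can then be replaced by $\zeta_{2l-1}$ and $\zeta_{2l}$. This proves that the law is correct for every $N$.

The vector $\Pi'_{2l-2}\eta_l$ is a multiple of $\hat e_{2l-1}$, with norm $\sqrt p\{1+o_P(1)\}$. This gives (ii). It also gives $X\hat e_{2l-1}=\zeta_{2l-1}+av_l$ and $X\hat e_{2l}=\zeta_{2l}$, up to $o_P(1)$ in $\|\cdot\|_n$. Since $XU=g$, part (i) follows. ∎

### S2. Transfer of operator inequalities

We use the comparison inequality of Gordon (1988, Lemma 3.1). Let $\tilde X$, $G'$, $H'$, and $\gamma$ be independent standard Gaussian arrays of sizes $n\times d$, $n$, $d$, and one. For unit vectors $w_i\in\mathbb R^d$ and $w_j'\in\mathbb R^n$, and real numbers $c_{ij}$,

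$$
P\Big\{\min_i\max_j(w_j'^\top\tilde Xw_i+\gamma-c_{ij})\ge0\Big\}\ge P\Big\{\min_i\max_j(w_j'^\top G'+w_i^\top H'-c_{ij})\ge0\Big\}.
$$

Let $\mathcal K\subset\mathbb R^n$ be compact. Index $i$ by pairs $(w,k)$ with $k\in\mathcal K$, take $c_{ij}=w_j'^\top k+c$, and pass to the limit over finite nets. Restricting to $\gamma\le0$ and letting $c\downarrow0$ gives

$$
P(\tilde Xw\in\mathcal K\text{ for some unit }w)\le2P\{\operatorname{dist}(G',\mathcal K)\le\|H'\|\}. \tag{S.3}
$$

For a bounded function $\psi$ on $\Omega$ and $\Gamma>\Gamma_0:=\max(\operatorname{ess\,sup}\psi,0)$, put

$$
R=\frac{\psi}{\Gamma-\psi},\qquad h(\Gamma)=a^2\Gamma+\Gamma\,ER.
$$

This function is familiar from the spectral edges of weighted sample covariance matrices (Silverstein and Choi (1995)). For real $x$ and $x'$,

$$
\psi(x+x')^2=\Gamma Rx^2+\Gamma x'^2-(\Gamma-\psi)(x'-Rx)^2. \tag{S.4}
$$

**Lemma 2.** *Suppose that $W^*\psi W-S\preceq\omega I$, where $S$ is compact and self-adjoint. Let $\delta>0$.*

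(i) *There is a $\Gamma>\Gamma_0$ with $h(\Gamma)\le\omega+\delta$.*

(ii) *Suppose that $S$ is supported on some $\mathcal H_{N_0}$. For every sufficiently large fixed $N$, the construction of Lemma 1 satisfies, with probability tending to one,*

$$
\lambda_{\max}\Big(\frac1n\sum_{i=1}^n\psi_iz_iz_i^\top-S^{(n)}\Big)\le\omega+4\delta.
$$

*Proof of (i).* Let $c$ be a bounded function with $Ec^2<1$. Put $J=K^*cL$ and $\xi_k=\sum_{i=0}^MJ^ie_{2k}$. As $k\to\infty$, the vectors $\xi_k$ converge weakly to zero, and (S.2) gives $\|J^Me_{2k}\|^2\to(Ec^2)^M$. Since $Ke_{2k}=0$, we have $\|\xi_k\|\ge1$ and $K\xi_k=cL(\xi_k-J^Me_{2k})$. Hence

$$
W\xi_k=(1+ac)L\xi_k-acLJ^Me_{2k}.
$$

Apply the hypothesis to $\xi_k$ and use (S.2). Letting $k\to\infty$ and then $M\to\infty$ gives

$$
E\psi(1+ac)^2\le\omega. \tag{S.5}
$$

By scaling, (S.5) also holds when $Ec^2=1$.

For $c_\Gamma=R/a$, identity (S.4) gives

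$$
E\psi(1+ac_\Gamma)^2=h(\Gamma)-a^2\Gamma(1-Ec_\Gamma^2).
$$

If $Ec_\Gamma^2=1$ for some $\Gamma$, we are done. Otherwise, $Ec_\Gamma^2<1$ for all $\Gamma>\Gamma_0$, because it is continuous in $\Gamma$ and vanishes at infinity.

If $\Gamma_0=0$, let $\Gamma\downarrow0$. If $\Gamma_0>0$, modify $c_\Gamma$ on a set where $\psi$ is close to $\Gamma_0$, so that its second moment becomes one. The space $\Omega$ is nonatomic, so we can let the probability of this set tend to zero. The left side of (S.5) then increases by $a^2\Gamma_0(1-Ec_\Gamma^2)$ in the limit. Thus $h(\Gamma)\le\omega+a^2(\Gamma-\Gamma_0)$, and we let $\Gamma\downarrow\Gamma_0$.

*Proof of (ii).* Take $\Gamma$ from (i) and write $h=h(\Gamma)$. By (S.2), the operator $Q=\Gamma\{L^*RL-(ER)I\}-S$ is compact. Define

$$
D_N(\xi)=\sup_{\chi\in\mathcal R_N}\Big[2E\{\chi(aK\xi-RL\xi)\}-E\frac{\chi^2}{\Gamma-\psi}\Big],
$$

$$
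I_N(\xi)=\langle\xi,Q\xi\rangle-a^2\Gamma(\|\xi\|^2-\|K\xi\|^2)-D_N(\xi).
$$

As $N\to\infty$, $D_N(\xi)$ increases to $E(\Gamma-\psi)(aK\xi-RL\xi)^2$. By (S.4), $I_N(\xi)$ therefore decreases to

$$
\langle\xi,(W^*\psi W-S)\xi\rangle-h\|\xi\|^2\le(\omega-h)\|\xi\|^2.
$$

Each $I_N$ is a compact quadratic form minus two bounded nonnegative quadratic forms. It is thus weakly upper semicontinuous on the unit ball, which is weakly compact. It follows that, for all large $N$,

$$
h+\sup_{\|\xi\|\le1}I_N(\xi)\le\max(h,\omega)+\delta\le\omega+2\delta. \tag{S.6}
$$

Fix such an $N\ge N_0$. Write a unit vector of $\mathbb R^{p+1}$ as $\xi^{(n)}+\beta(0,w)$, where $\xi\in\mathcal H_N$ and $(0,w)$ is a unit vector orthogonal to the sampled $\mathcal H_N$. By Lemma 1, the quadratic form to be bounded equals $\Psi(\xi,\beta,\tilde Xw)+o_P(1)$ uniformly, where

$$
\Psi(\xi,\beta,k)=\langle\psi,(W\xi+\beta\Pi k)^2\rangle_n-\langle\xi,S\xi\rangle,
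$$

and we may assume that $\|\xi\|^2+\beta^2=1$.

Let $\mathcal K$ consist of those $k$ with $\|k\|_n\le2+a$ for which $\Psi(\xi,\beta,k)\ge\omega+3\delta$ for some such $(\xi,\beta)$. This set is compact and independent of $\tilde X$. With probability tending to one, $\|\tilde Xw\|_n\le2+a$ for all unit $w$. Apply (S.3) conditionally on the sampled points. It suffices to show that

$$
\Psi(\xi,\beta,G'+k')\le\omega+2\delta+o_P(1)
$$

uniformly over $(\xi,\beta)$ and $\|k'\|_n\le a+o_P(1)$.

Since $\|\Pi G'-G'\|_n\to0$, we can apply (S.4) with $x=L\xi+\beta G'$ and $x'=aK\xi+\beta\Pi k'$. The vector $\Pi k'$ is orthogonal to the sampled $\mathcal R_N$, which contains $K\xi$. The law of large numbers therefore gives

$$
\begin{aligned}
\langle R,x^2\rangle_n&=E\{R(L\xi)^2\}+\beta^2ER+o_P(1),\\
\|x'\|_n^2&\le a^2(\|K\xi\|^2+\beta^2)+o_P(1),\\
\langle\Gamma-\psi,(x'-Rx)^2\rangle_n&\ge D_N(\xi)-o_P(1).
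\end{aligned}
$$

For the last line, use $(\Gamma-\psi)t^2\ge2\chi t-\chi^2/(\Gamma-\psi)$ with the maximizer $\chi$ in $D_N(\xi)$. This maximizer is linear in $\xi$, so all three errors involve only finitely many sample averages and are uniform. Combining the three lines gives $\Psi\le h+I_N(\xi)+o_P(1)$, and (S.6) completes the proof. ∎

### S3. Proof of Theorem 1

**Step 1: the dual problem.** Let $B=\sum\beta_k\xi_k\otimes\xi_k$ be a self-adjoint trace-class operator on $\mathcal H$. Put $\mathcal AB=\sum\beta_k(W\xi_k)^2$. This defines a bounded linear map into $L^1(\Omega)$, with adjoint $\psi\mapsto W^*\psi W$.

Let $B_{xx}$ be the kernel of $B$ on $L^2(\Omega')$, and let $B_{0x}$ be the $L^2(\Omega')$ component of $Be_0$. For independent points $\omega',\omega''$ of $\Omega'$, put $\mathcal TB=(B_{xx}(\omega',\omega''),B_{0x}(\omega'),B_{0x}(\omega''))$. Define

$$
F(B)=E\rho_\tau(Y-\mathcal AB)+\lambda_1\|B\|_*+E\phi(\mathcal TB)+\frac\mu2\{\|B\|_F^2+(\operatorname{tr}B)^2\},\qquad V_0=\inf F.
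$$

Every term is convex, finite, and continuous. The Fenchel duality theorem (Ekeland and Temam (1976, Chapter III)) therefore gives an attained dual problem with the same value. That is, there exist

- a function $\psi$ on $\Omega$ with values in $[\tau-1,\tau]$,
- a function $\sigma$ on $\Omega'\times\Omega'$ with values in $\partial\phi(0)$,
- a self-adjoint Hilbert–Schmidt operator $C$ and a real number $\theta$,

such that

$$
\|W^*\psi W-S-\mu C-\mu\theta I\|\le\lambda_1,\qquad V_0=E(\psi Y)-\frac\mu2(\|C\|_F^2+\theta^2). \tag{S.7}
$$

Here $S$ is the self-adjoint Hilbert–Schmidt operator defined by $\langle S,B\rangle=E(\sigma^\top\mathcal TB)$. If $\mu=0$, take $C=0$ and $\theta=0$.

**Step 2: the sample problem.** If $B$ is supported on $\mathcal H_N$, then $F_n(B^{(n)})\to F(B)$ in probability. This follows from Lemma 1(i) and the laws of large numbers for averages and U-statistics. Such operators are dense in trace norm, so

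$$
\min F_n\le V_0+o_P(1). \tag{S.8}
$$

For the lower bound, fix $\delta\in(0,1)$. Choose $S_\delta$ and $C_\delta$ supported on some $\mathcal H_{N_0}$ and within $\delta$ of $S$ and $C$ in Hilbert–Schmidt norm. Define the symmetric matrix $S_n$ by

$$
\langle S_n,B\rangle=\frac1{p^2}\sum_{j\ne k}\sigma(\omega_j',\omega_k')^\top\big(pB_{jk},\sqrt pB_{j0},\sqrt pB_{0k}\big)^\top.
$$

Then $\langle S_n,B\rangle\le\mathcal P_n(B)$, and the law of large numbers gives $\|S_n-S_\delta^{(n)}\|_F\le\delta+o_P(1)$. Put

$$
M_n=\frac1n\sum_{i=1}^n\psi_iz_iz_i^\top-S_n-\mu C_\delta^{(n)}-\mu\theta I.
$$

Apply Lemma 2(ii) to both signs of (S.7), with one large $N$. This gives $\|M_n\|\le\lambda_1+O(\delta)+o_P(1)$. Using $\rho_\tau(t)\ge\psi_it$ and completing the squares, we obtain, for every $B$,

$$
\begin{aligned}
F_n(B)\ge{}&\langle\psi,Y\rangle_n-\frac\mu2(\|C_\delta^{(n)}\|_F^2+\theta^2)+\lambda_1\|B\|_*-\langle M_n,B\rangle\\
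&+\frac\mu2\{\|B-C_\delta^{(n)}\|_F^2+(\operatorname{tr}B-\theta)^2\}.
\end{aligned}
$$

Since $\lambda_1\|\widehat B\|_*\le F_n(0)\le E|Y|+o_P(1)$, it follows that

$$
\min F_n\ge V_0+\frac\mu2\{\|\widehat B-C_\delta^{(n)}\|_F^2+(\operatorname{tr}\widehat B-\theta)^2\}-O(\delta)-o_P(1). \tag{S.9}
$$

The law of the data does not depend on $N$, so (S.8) and (S.9) give $\min F_n\to V_0$.

Now let $\mu>0$, and regard $A_0$ as an operator on $\mathcal H_0$. Since $\|B_0-A_0^{(n)}\|_F\to0$, letting $\delta\downarrow0$ in (S.9) gives

$$
\|\widehat B-B_0\|_F^2\to e:=\|C-A_0\|_F^2.
$$

For prediction, define $\mathcal Q(B)=\sum\beta_k\{(L\xi_k)^2-1\}$, with orthonormal $\xi_k$. This map is linear and satisfies $E\mathcal Q(B)^2\le2\|B\|_F^2$, so it extends to Hilbert–Schmidt operators. Likewise, for a new $z$, $E(z^\top Bz-\operatorname{tr}B)^2\le2\|B\|_F^2$.

By (S.8) and (S.9), $z^\top\widehat Bz$ is within $O(\sqrt\delta)+o_P(1)$ in conditional $L^2$ of

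$$
\theta+z^\top C_\delta^{(n)}z-\operatorname{tr}C_\delta^{(n)}.
$$

The joint law of $y$ and this variable converges to that of $(Y,\theta+\mathcal Q(C_\delta))$. Hence the limit in (c) is the law $\nu$ of $(Y,\theta+\mathcal Q(C))$.

**Step 3: comparison with configurations.** An operator supported on $\mathcal H_N$ defines a configuration with the same value. To see this, take $u=(\vartheta,e_1,\dots,e_{2N})$, $H=(\eta_1,\dots,\eta_N)$, $G=Lu$, and $\Xi=Ku$. Thus $V\le V_0$.

Conversely, fix any configuration. By (2.2), we can write $\Xi=\Lambda\Xi_0$ with $E(\Xi_0\Xi_0^\top)\preceq I$. We realize the configuration on extensions of $\Omega$ and $\Omega'$.

Given vectors with $\sum P_jP_j^\top\preceq\operatorname{diag}(0_r,I_{m-r})$ and $\sum Q_lQ_l^\top\preceq I$, set

$$
G=(g,0)+\sum_jP_j\zeta_j+\tilde G,\qquad H=\sum_lQ_l\eta_l+\tilde H.
$$

Here $\tilde G$ and $\tilde H$ are new centered normal vectors, with the covariances that make $G$ and $H$ standard. Using new randomness, draw $\Xi_0$ from its conditional law given $(G,Y)$, and draw $u$ from its conditional law given $(\vartheta,H)$. We choose the coefficients so that

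$$
Q_l=E(\Xi_0v_l),\qquad P_j=E(ue_j). \tag{S.10}
$$

By (S.1), $E(\Xi_0v_l)$ depends only on $P_1,\dots,P_{2l-2}$. Similarly, $E(ue_{2l-1})$ and $E(ue_{2l})$ depend only on $Q_1,\dots,Q_l$. Thus (S.10) defines $Q_1,P_1,P_2,Q_2,\dots$ recursively. Bessel's inequality gives the two required bounds at every step.

Let bars denote conditional expectations given the original coordinates of $\Omega$ or $\Omega'$. Completeness of the bases gives $\bar G=L\bar u$ and $\bar\Xi_0=\sum Q_lv_l$. Since $E(\eta_l|\vartheta,H)=Q_l^\top H$, we have $P_{2l-1}=\Lambda Q_l$. Therefore $\bar\Xi=K\bar u$.

For a unit vector $w=(w_0,w_x)\in\mathbb R^{m+1}$, put $\xi_w=(w_0,w_x^\top\bar u)\in\mathcal H$ and $\beta^2=1-\|\xi_w\|^2$. Then

$$
w_0+w_x^\top(G+a\Xi)=W\xi_w+w_x^\top\tilde G+aw_x^\top(\Xi-\bar\Xi). \tag{S.11}
$$

The last two terms have conditional mean zero. The variable $w_x^\top\tilde G$ is independent of $\psi$ and has variance $\beta^2$.

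We claim that $w_x^\top(\Xi-\bar\Xi)$ has variance at most $\beta^2$. Put $\Sigma=I-\sum Q_lQ_l^\top$ and $k=\Lambda^\top w_x$. The variance is at most $k^\top\Sigma k$. Since $E(\tilde H|\vartheta,H)=\Sigma H$ and $\tilde H$ is independent of $\bar u$,

$$
k^\top\Sigma k=E\{w_x^\top(u-\bar u)\,k^\top\tilde H\}\le\beta\,(k^\top\Sigma k)^{1/2},
$$

which proves the claim.

By (S.4), Lemma 2(i), and (S.7), it follows that

$$
E\psi\{w_x^\top\tilde G+aw_x^\top(\Xi-\bar\Xi)\}^2\le\beta^2(\lambda_1+\mu\theta).
$$

The same bound holds with $(\psi,\theta)$ replaced by $(-\psi,-\theta)$. Combining these bounds with (S.7) and (S.11) gives

$$
\big|E\psi\{w_0+w_x^\top(G+a\Xi)\}^2-\langle\xi_w,(S+\mu C)\xi_w\rangle-\mu\theta\big|\le\lambda_1. \tag{S.12}
$$

Regard $A$ as an operator on the span of $e_0,u_1,\dots,u_m$ in the extended Hilbert space, and extend $S$ and $C$ by zero. Summing (S.12) over the eigenvectors of $A$, weighted by the eigenvalues, gives

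$$
E(\psi A[G+a\Xi])-\langle S+\mu C,A\rangle-\mu\theta\operatorname{tr}A\le\lambda_1\|A\|_*.
$$

The sparsity term in (2.3) is at least $\langle S,A\rangle$. Completing the squares as in Step 2, we obtain

$$
\Phi\ge V_0+\frac\mu2\{\|A-C\|_F^2+(\operatorname{tr}A-\theta)^2\}.
$$

Hence $V=V_0$, which proves (a).

If $\mu>0$ and $\Phi\to V$, then $\|A-C\|_F\to0$ and $\operatorname{tr}A\to\theta$. This proves (b). By (S.10), $L$ extends isometrically through $Lu_k=G_k$, so that $A[G]=\operatorname{tr}A+\mathcal Q(A)$. This proves (c). ∎

*Proof of Remark 1.* We have $V\le F(0)=E|Y|/2$. If equality holds, then (S.7) forces $\psi=\operatorname{sign}(Y)/2$. For this function, $h(\Gamma)=\Gamma/\alpha+\Gamma/(4\Gamma^2-1)$, and Lemma 2(i) contradicts the upper bound on $\lambda_1$. The interval is nonempty because $h(\Gamma)>\Gamma/\alpha+1/(4\Gamma)\ge\alpha^{-1/2}$ and the minimum is attained.

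With Gaussian matrix covariates, the gradient at zero is, up to $o_P(1)$ in operator norm, a Gaussian Wigner matrix with off-diagonal variance $1/(4n)$. Its norm tends to $\alpha^{-1/2}<\lambda_1$. Hence zero is a minimizer with probability tending to one. ∎

### S4. Proof of Theorem 2

All limits are as $a\to0$. For each $\alpha$, choose a configuration whose value, squared error, and coverage are within $a^3$ of $V$, $e(\alpha)$, and $c(\alpha)$. Theorem 1 permits this, and coverage is continuous under the weak limits because $\varepsilon$ has a density. Let $\Phi_0$ be the value at $A=A_0$, so that $\Phi\le\Phi_0+a^3$.

Put $\Delta=A-A_0$, $G^+=(1,G)$, and $\Xi^+=(0,\Xi)$. By (2.2), $\Xi_1=0$. The residual is therefore $\varepsilon-d-d'$, where

$$
d=\Delta[G],\qquad d'=2aG^{+\top}\Delta\Xi^++a^2\Xi^{+\top}\Delta\Xi^+.
$$

Let $\psi_0(x)=\tau-I(x<0)$ and $M=s^{-1}E\{\psi_0(\varepsilon)G^+\Xi^{+\top}\}$. The coordinates of $\psi_0(\varepsilon)G^+/s$ are orthonormal, so $M^\top M\preceq E(\Xi^+\Xi^{+\top})$. This has three consequences: $\|M\|\le1$, columns zero and one of $M$ vanish, and $(M_{11},\dots,M_{1m})^\top=\Lambda w$ for some $\|w\|\le1$.

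**Consistency.** By convexity, the loss is at least $E\rho_\tau(\varepsilon)-(2as+a^2)\|\Delta\|_*$. Since $\ell_1>2s$ and $\Phi_0=E\rho_\tau(\varepsilon)+O(a)$, we obtain $\|\Delta\|_*=O(1)$. Then $E|d'|=O(a)$ and $E\rho_\tau(\varepsilon-d)\le E\rho_\tau(\varepsilon)+O(a)$.

As $d$ is independent of $\varepsilon$, this implies that $d\to0$ in probability. Gaussian quadratic polynomials satisfy $Ed^4\le81(Ed^2)^2$. Hence $Ed^2\to0$, and

$$
E\rho_\tau(\varepsilon-d)-E\rho_\tau(\varepsilon)=\{f/2+o(1)\}Ed^2.
$$

Next, $\rho_\tau(\varepsilon-d-d')\ge\rho_\tau(\varepsilon-d)-\psi_0(\varepsilon-d)d'$. Applying Hölder's inequality to each eigenvector of $\Delta$ gives

$$
E\{\psi_0(\varepsilon-d)d'\}=2as\langle\Delta,M\rangle+o(a)\|\Delta\|_*.
$$

**Lower bound.** Put $D=\Delta/a$ and $\delta=\sum_{l\ge2}D_{1l}u_l$. Let $D_J$ and $M_J$ be the submatrices indexed by $J=\{0,2,\dots,m\}$. Then

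$$
\langle D,M\rangle=E(\delta\,w^\top H)+\langle D_J,M_J\rangle,\qquad \|A\|_*\ge1+aD_{11}+a\|D_J\|_*.
$$

Let $Z_w=w^\top H$ if $\vartheta\ne0$. If $\vartheta=0$, let $Z_w$ be $w^\top H$ soft-thresholded at $t$. Then $EZ_w^2\le\kappa(t)$.

If $t>0$, put $\chi=(w^\top H-Z_w)/t$. This variable is bounded by one and vanishes when $\vartheta\ne0$. Testing against $q\vartheta\vartheta'+\sqrt q(\chi\vartheta'+\vartheta\chi')\in[-1,1]$ gives

$$
E|u^\top A_{xx}u'|\ge q(1+aD_{11})+2a\sqrt q\,E(\chi\delta).
$$

If $t=0$, the lasso penalty is absent and this bound is not needed. The ridge term differs from its value at $A_0$ by $o(a^2)\|D\|_*$. Collecting these bounds, we obtain

$$
\begin{aligned}
\frac{\Phi-\Phi_0}{a^2}\ge{}&\{f+o(1)\}\Big\{\frac{(\operatorname{tr}D)^2}2+D_{11}^2+2E\delta^2+\varrho^2\Big\}+(\ell_1+\ell_2q)D_{11}\\
&-2sE(\delta Z_w)+\ell_1\|D_J\|_*-2s\langle D_J,M_J\rangle-o(1)\|D\|_*,
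\end{aligned}\tag{S.13}
$$

where $\varrho^2=\sum_{k,l\ge2}D_{kl}^2+2\sum_{k\ge1}D_{0k}^2$. The left side is at most $a$, and $\ell_1>2s$, so $\|D\|_*=O(1)$.

Let $T=\operatorname{tr}D_J$, and define the strongly convex function

$$
\mathcal J(x,T)=fx^2+\frac f2(x+T)^2+(\ell_1+\ell_2q)x+(\ell_1-2s)|T|.
$$

Its minimizer is $x_*=-b/f$ and $T_*=(b-\ell_1+2s)_+/f$. Up to $o(1)$, the right side of (S.13) equals $\min\mathcal J-s^2\kappa(t)/(2f)$ plus the following five nonnegative terms:

$$
\begin{gathered}
\mathcal J(D_{11},T)-\min\mathcal J,\qquad 2fE\Big(\delta-\frac{sZ_w}{2f}\Big)^2,\qquad \frac{s^2}{2f}\{\kappa(t)-EZ_w^2\},\qquad f\varrho^2,\\
\ell_1\|D_J\|_*-2s\langle D_J,M_J\rangle-(\ell_1-2s)|T|.
\end{gathered}\tag{S.14}
$$

**Upper bound.** Fix $k$. Take $H=(H_0,\dots,H_k)$, and let $Z$ be the variable $Z_w$ with $w^\top H=H_0$. Consider the configuration with

$$
u=\big(\vartheta,Z/\sqrt{\kappa(t)},H_1,\dots,H_k\big),\qquad \Xi=\Lambda\,\psi_0(\varepsilon)(G_1,G_3,\dots,G_{k+2})^\top/s.
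$$

Let $A=A_0+aD$, where the only nonzero entries of $D$ are $D_{11}=x_*$, $D_{12}=D_{21}=s\sqrt{\kappa(t)}/(2f)$, and $D_{jj}=T_*/k$ for $j\ge3$. Then $\delta=sZ/(2f)$, and all the terms in (S.14) vanish except $f\varrho^2=fT_*^2/k$.

We check that (S.13) is nearly an equality for this configuration.

- For the loss, use $\rho_\tau(\varepsilon-d-d')\le\rho_\tau(\varepsilon-d)-\psi_0(\varepsilon-d-d')d'$ and dominated convergence.
- The nuclear norm is $1+a(x_*+T_*)+O(a^2)$.
- In the lasso term, the last $k$ coordinates contribute at most $aT_*/\sqrt k$. The first two contribute $q(1+ax_*)+2a\sqrt q\,E\{|\delta|I(\vartheta=0)\}+o(a)$, which matches the lower bound.

Letting $a\to0$ and then $k\to\infty$ gives

$$
\limsup a^{-2}(V-\Phi_0)\le\min\mathcal J-s^2\kappa(t)/(2f).
$$

**The limits.** For the configurations chosen at the start, all five terms in (S.14) must therefore tend to zero. Hence

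$$
D_{11}\to x_*,\qquad T\to T_*,\qquad E\delta^2\to\frac{s^2\kappa(t)}{4f^2},\qquad \varrho\to0.
$$

Because $\varrho\to0$ and $M_{00}=0$, the last term in (S.14) is at least $2s|D_{00}|-o(1)$. Thus $D_{00}\to0$, and

$$
\|D\|_F^2=D_{00}^2+D_{11}^2+2E\delta^2+\varrho^2\to\frac{b^2+s^2\kappa(t)/2}{f^2}.
$$

Finally, $P(\varepsilon\le d)=\tau+af\operatorname{tr}D+o(a)$, and $f\operatorname{tr}D\to f(x_*+T_*)=-\min(b,\ell_1-2s)$. ∎

## References

A convex Gaussian min-max theorem for matrix variables (2027). arXiv:2612.44434.

Abbasi, E., Salehi, F. and Hassibi, B. (2019). Universality in learning from linear measurements. arXiv:1906.08396.

Asgari, K., Montanari, A. and Saeed, B. (2025). Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953.

Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory* **57**, 764–785.

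Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics* **325**, 333–366.

Cai, T. T. and Zhang, A. (2015). ROP: Matrix recovery via rank-one projections. *The Annals of Statistics* **43**, 102–138.

Chen, Y., Chi, Y. and Goldsmith, A. J. (2015). Exact and stable covariance estimation from quadratic sampling via convex programming. *IEEE Transactions on Information Theory* **61**, 4034–4059.

Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: Asymptotic variance via approximate message passing. *Probability Theory and Related Fields* **166**, 935–969.

Ekeland, I. and Temam, R. (1976). *Convex Analysis and Variational Problems*. North-Holland, Amsterdam.

Erba, V., Troiani, E., Zdeborová, L. and Krzakala, F. (2025). The nuclear route: Sharp asymptotics of ERM in overparameterized quadratic networks. arXiv:2505.17958.

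Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, 84–106. Springer, Berlin.

Kliesch, M., Szarek, S. J. and Jung, P. (2019). Simultaneous structures in convex signal recovery: Revisiting the convex combination of norms. arXiv:1904.07893.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* **46**, 33–50.

Loureiro, B., Sicuro, G., Gerbelot, C., Pacco, A., Krzakala, F. and Zdeborová, L. (2021). Learning Gaussian mixtures with generalized linear models: Precise asymptotics in high dimensions. In *Advances in Neural Information Processing Systems* **34**.

Lu, W., Zhu, Z. and Lian, H. (2023). Sparse and low-rank matrix quantile estimation with application to quadratic regression. *Statistica Sinica* **33**, 945–959.

Montanari, A. and Zhou, K. (2022). Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526.

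Nguyen, D. T., Lu, Y. M. and Sen, S. (2026). Quantitative universality of approximate message passing for rank-one quadratic sensing. arXiv:2610.05327.

Oymak, S., Jalali, A., Fazel, M., Eldar, Y. C. and Hassibi, B. (2015). Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Transactions on Information Theory* **61**, 2886–2908.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis* **54**, 295–309.

Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Transactions on Information Theory* **64**, 5592–5628.

Yang, G. (2020). Tensor programs III: Neural matrix laws. arXiv:2009.10685.

Zhao, P., Rocha, G. and Yu, B. (2009). The composite absolute penalties family for grouped and hierarchical variable selection. *The Annals of Statistics* **37**, 3468–3497.
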